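\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\para}[1]{\smallskip\noindent{\bf #1}}
\newcommand{\sys}{PAIMS}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}

\begin{document}

\title{Paired Aggregation in the Mirror Space (PAIMS):\\
Optimal Distributed Learning beyond Euclidean Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

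\begin{abstract}
Suppose $m$ devices minimize the average of their convex Lipschitz losses over a changing network that is connected over each block of $B$ rounds. For a mirror function that is uniformly convex of degree $r$, the AIMS method of Yang, Du, Wibisono and Baker has error $O((m^3B/(\zeta T))^{1/r})$ after $T$ rounds, where $\zeta$ is the smallest gossip weight. Other methods confine the effect of the network to a term of order $1/T$, but they enforce consensus in a Euclidean norm, which in other geometries costs a power of the dimension.

We introduce \sys{}, whose mirror function depends jointly on the model and on a dual variable, and we prove matching lower bounds for deterministic protocols. In high-dimensional $\ell_p$, with $1<p<\infty$ and $1/p+1/q=1$, the optimal error for unit radius and unit Lipschitz constant is
\[
\Theta\Big(\min\Big\{1,\ \frac{\sqrt q}{T^{1/\max\{p,2\}}}+\max\{p,q\}\,\frac{mB}{T}\Big\}\Big),
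\]
with absolute constants and no logarithmic factors. For the power maps used by AIMS (fixed $p\ge2$), the number of rounds needed for error $\epsilon$ falls from $O(m^3B\zeta^{-1}\epsilon^{-p})$ to $O(\epsilon^{-p}+mB/\epsilon)$. For a general norm, the coefficient of $mB/T$ is bounded by its UMD (unconditional martingale difference) constant, and this dependence is necessary. If only uniform convexity is assumed, the optimal rate is $(mB/T)^{1/r}$, which \sys{} also attains.
\end{abstract}

\section{Introduction}
\label{sec:intro}
In distributed machine learning over a sparse and changing network, a device can take many gradient steps before it hears from a distant peer. When the devices hold different data, these steps pull their models apart. A basic question is how much accuracy is lost as a result.

Yang et al.~\cite{aims} studied this question for general mirror functions. Their method, aggregation in the mirror space (AIMS), averages the mirror images of the models. In their main theorem the network parameters multiply the single-device rate $T^{-1/r}$. This is expensive for the large values of $r$ that they recommend.

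More is known in Euclidean geometry. There the network contributes only an additive term of order $1/T$, both on fixed graphs~\cite{scaman,lan} and on time-varying graphs~\cite{kovalev}. Some of these primal-dual methods admit a non-Euclidean mirror function for the model, but they keep a Euclidean norm on the consensus multipliers~\cite{lan,rogozin}. To our knowledge, a dimension-free network term of order $1/T$ was not known in $\ell_p$ for any $p\ne2$, even with a central server.

This paper obtains such a term and identifies the property of the norm that governs it. Our \textbf{main contributions} are these.
\begin{itemize}
\item We give a protocol, \sys{}, for every norm and every uniformly convex mirror function. Its error is the single-device rate plus a network term of order at most $\min\{\beta mB/T,(mB/T)^{1/r}\}$, where $\beta$ is a martingale transform constant of the norm (Theorem~\ref{thm:upper}, Corollary~\ref{cor:rounds}).
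\item We prove a lower bound with the same constant $\beta$ in $\ell_p$-sums of an arbitrary finite-dimensional normed space. It allows unlimited messages and makes no linear-span assumption (Theorem~\ref{thm:lower}).
\item We determine the optimal error in $\ell_p$, simultaneously in $p$, $m$, $B$ and $T$ (Corollary~\ref{cor:lp}). It is attained with an explicit mirror function (Proposition~\ref{prop:power}).
\item We determine the optimal error when only uniform convexity is assumed, as in~\cite{aims} (Corollary~\ref{cor:worst}). In particular, the Euclidean $1/T$ term does not extend to all strongly convex mirror functions.
\end{itemize}

Section~\ref{sec:problem} sets up the problem and explains the idea. Section~\ref{sec:framework} specifies the protocol. Section~\ref{sec:results} states the results and compares them with earlier work, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the Appendix. The paper is theoretical and reports no experiments.

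\section{Problem Formulation and Motivation}
\label{sec:problem}
\subsection{Problem Formulation}
Let $X=(\RR^d,\|\cdot\|)$ be a normed space with dual $(X^*,\|\cdot\|_*)$. Each of $m\ge2$ devices holds a convex loss $f_i:X\to\RR$. The sum $F=\sum_i f_i$ has a minimizer $x^*$, and the error of a model $w$ is
\[
\err(w)=\frac{F(w)-F(x^*)}{m}.
\]
The bounds in~\cite{aims} are stated for $m\cdot\err$, and we divide them by $m$ when comparing.

A \emph{protocol} runs for rounds $t=1,\dots,T$. In each round, every device first queries one point and receives the value and a subgradient of its own loss there. It then exchanges messages with its neighbors in a graph $\mathcal E_t$. The graphs are not known in advance. Computation that does not involve the losses is free and exact.

\subsection{Motivation}
The analysis of AIMS keeps the local models close by keeping the steps small. We let the models move apart and charge for their disagreement through a dual variable $y\in X^*$.

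Choose $y_i^*\in\partial f_i(x^*)$ with $\sum_i y_i^*=0$. If device $i$ observes $g\in\partial f_i(w)$, then by monotonicity the function
\begin{equation}
\label{eq:cut}
(x,y)\longmapsto\ip{g-y}{x-w}=\ip gx+\ip yw-\ip gw-\pi(x,y),\qquad \pi(x,y):=\ip yx,
\end{equation}
is nonpositive at $(x^*,y_i^*)$. These are the separating functions of projective splitting~\cite{eckstein}. We would like to run dual averaging~\cite{nesterov} on them, but the term $-\pi$ is not convex. However, $\sum_i\pi(x_i,y_i)=0$ on the subspace
\[
\Lambda=\Big\{(x_i,y_i)_{i=1}^m:\ x_1=\dots=x_m,\ \textstyle\sum_i y_i=0\Big\}.
\]
So the nonconvex terms cancel whenever the devices aggregate. The mirror function only has to absorb those that accumulate between two aggregations.

It is therefore enough to find a convex function $\Psi(x,y)$ of small range such that $\Psi-\pi$ is also convex. In Euclidean space, $\frac12\|x\|^2+\frac12\|y\|^2$ works. In $\ell_p$ we use a function that couples $x$ and $y$. For example, the map $h(x)=x^{15}$ in the experiments of~\cite{aims} corresponds to $\ell_{16}$. Halving the network term in their bound takes $2^{16}$ times as much communication, while halving ours takes twice as much.

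\section{The \sys{} Framework}
\label{sec:framework}
\subsection{Overview}
The protocol uses a $(\sigma,r)$-uniformly convex function $\phi$, a Lipschitz constant $G$, and two radii $R,\Omega$, all specified in Section~\ref{sec:assumptions}. It works on the compact convex set
\[
Z=\Big\{x:\ \|x\|\le R,\ \phi(x)\le\frac\sigma r\Omega^r\Big\}\times\big\{y:\ \|y\|_*\le2G\big\}.
\]
To cover every norm, we let the function $\Psi$ change with time.

\begin{definition}[Schedule]
A \emph{schedule} for $K$ phases is a sequence of bounded, lower semicontinuous convex functions $\Psi_0,\dots,\Psi_{2K}:Z\to\RR$ such that
\begin{equation}
\label{eq:schedule}
\Psi_j\ge\Psi_{j-1}+(-1)^j\pi\qquad(1\le j\le 2K).
\end{equation}
Its \emph{cost} is $C=\sup_Z\Psi_{2K}-\min_Z\Psi_0$.
\end{definition}

For instance, if $\Psi$ and $\Psi-\pi$ are continuous and convex, then $\Psi,\Psi-\pi,\Psi,\dots,\Psi$ is a schedule. Its cost is the range of $\Psi$, whatever the value of $K$.

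Algorithm~\ref{alg} has $K$ phases, each with $N$ local steps and one aggregation. Device $i$ stores the sum $\theta_i$ of its subgradients, the sum $\omega_i$ of its query points, and corrections $\lambda_i\in X^*$ and $\mu\in X$. After $s$ local steps of phase $k$, its local objective is
\begin{equation}
\label{eq:local}
V_i^{k,s}(x,y)=\frac{\phi(x)}\eta+(N-s)\Psi_{2k-2}(x,y)+s\Psi_{2k-1}(x,y)+\ip{\theta_i+\lambda_i}{x}+\ip{y}{\omega_i+\mu}.
\end{equation}
At the end of phase $k$, the devices exchange the pairs $(\theta_j,\omega_j)$, and each forms the convex program
\begin{equation}
\label{eq:aggregate}
\min_{(x_j,y_j)_j\in Z^m\cap\Lambda}\ \sum_{j=1}^m\Big[\frac{\phi(x_j)}\eta+N\Psi_{2k}(x_j,y_j)+\ip{\theta_j}{x_j}+\ip{y_j}{\omega_j}\Big].
\end{equation}
The new corrections are Lagrange multipliers for the constraint $\Lambda$. This means that $\sum_j\lambda_j=0$, and that the minimum is unchanged if we add $\sum_j(\ip{\lambda_j}{x_j}+\ip{y_j}{\mu})$ to the objective and minimize over all of $Z^m$. Multipliers exist because the constraints are linear and the feasible point $0$ is interior to $Z^m$~\cite[Thm.~28.2]{rockafellar}. All devices select them by the same deterministic rule.

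\begin{algorithm}[h]
\caption{\sys{}, as run by device $i$.}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $K$, $N$, a step size $\eta$, and a schedule.
\STATE Set $\theta_i,\omega_i,\lambda_i,\mu$ to zero.
\FOR{$k=1$ to $K$}
\FOR{$s=0$ to $N-1$}
\STATE Let $(w,v)$ minimize $V_i^{k,s}$ over $Z$, and query $g\in\partial f_i(w)$.
\STATE Set $\theta_i\leftarrow\theta_i+g$ and $\omega_i\leftarrow\omega_i+w$.
\ENDFOR
\STATE Obtain all pairs $(\theta_j,\omega_j)$ by the exchange of Section~\ref{sec:exchange}.
\STATE Replace $\lambda_i,\mu$ by multipliers of~\eqref{eq:aggregate}.
\ENDFOR
\STATE \textbf{Output:} $\hat w=\frac1{mKN}\sum_j\omega_j$, which is the same at every device.
\end{algorithmic}
\end{algorithm}

If the variable $y$ is removed, one may take $\theta_i+\lambda_i=\frac1m\sum_j\theta_j$. This is the mirror-space average of AIMS, taken over the whole network.

\subsection{The Exchange}
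\label{sec:exchange}
We use linear network coding~\cite{haeupler,haeuplerkarger}. Device $i$ starts with the packet $(\mathbf e_i,\theta_i,\omega_i)$, whose header $\mathbf e_i$ is the $i$th unit vector of $\RR^m$. In each round it broadcasts one linear combination of the packets it holds. It keeps a received packet if that packet is independent of those it already has. Once its headers span $\RR^m$, it recovers every pair by Gaussian elimination. Each message consists of $2d+m$ numbers.

\section{Analytical Results}
\label{sec:results}
We state the assumptions, then the upper and lower bounds, and then compare them with earlier work. Table~\ref{tab:notation} collects the notation. Throughout, $1<p<\infty$, $q=p/(p-1)$ and $p^*=\max\{p,q\}$. The exponent called $p$ in~\cite{aims} is our $p-1$.

\begin{table}[h]
\caption{Notation}
\label{tab:notation}
\centering
\begin{tabular}{|c|l|}
\hline
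Symbol & Meaning\\
\hline
$m$, $T$ & Numbers of devices and of rounds\\
$B$, $\Delta$ & Block length, and exchange time $\Delta=(m-1)B$\\
$K$, $N$ & Number of phases, and local steps per phase\\
$\phi$, $\sigma$, $r$ & Mirror function and its convexity parameters\\
$G$ & Lipschitz constant of the losses\\
$R$, $\Omega$ & Bounds on $x^*$, measured by the norm and by $\phi$\\
$\pi$ & The pairing $\pi(x,y)=\ip yx$\\
$\Psi_j$, $C$ & Schedule and its cost\\
$\beta_{p,n}(X)$ & Martingale transform constant of length $n$\\
\hline
\end{tabular}
\end{table}

\subsection{Assumptions}
\label{sec:assumptions}
\begin{assumption}[Mirror Function]
\label{ass:mirror}
The function $\phi:X\to\RR$ is differentiable and $(\sigma,r)$-uniformly convex, with $\sigma>0$ and $r\ge2$:
\[
D_\phi(x,w):=\phi(x)-\phi(w)-\ip{\nabla\phi(w)}{x-w}\ge\frac\sigma r\|x-w\|^r .
\]
Also $\phi(0)=0$ and $\nabla\phi(0)=0$, and numbers $R,\Omega>0$ are known with $\|x^*\|\le R$ and $\phi(x^*)\le\frac\sigma r\Omega^r$.
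\end{assumption}
The normalization loses nothing: move the initial model to $0$ and replace $\phi$ by $D_\phi(\cdot,0)$. The choice $R=\Omega$ is always valid.

\begin{assumption}[Connectivity]
\label{ass:network}
For every $b\ge0$, the union of the graphs $\mathcal E_{bB+1},\dots,\mathcal E_{(b+1)B}$ is connected. We put $\Delta=(m-1)B$.
\end{assumption}

\begin{assumption}[Bounded Gradient]
\label{ass:lip}
Each $f_i$ is convex and $G$-Lipschitz, so its subgradients have dual norm at most $G$.
\end{assumption}

These are the assumptions of~\cite{aims}, with the bound on $x^*$ needed for tuning made explicit, and without the conditions on gossip weights. The next definition is not an additional assumption.

\begin{definition}[Martingale Transform Constant]
\label{def:beta}
For $n\ge1$ let
\[
\beta_{p,n}(X)=\sup\ \sum_{k=1}^n(-1)^k\,\EE\ip{dy_k}{dx_k}.
\]
The supremum is over martingales $(x_k,y_k)_{k=0}^n$ in $X\times X^*$, on finite probability spaces, with $\|x_n\|_{L_p}\le1$ and $\|y_n\|_{L_q}\le1$. Here $dx_k=x_k-x_{k-1}$.
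\end{definition}

By duality, $\beta_{p,n}(X)$ is the least $\beta$ such that $\|\sum_{k=1}^n(-1)^kdx_k\|_{L_p}\le\beta\|x_n\|_{L_p}$ for all such martingales. It is at least $1$ and is nondecreasing in $n$. Let $\ell_p^d(E)$ be the $\ell_p$-sum of $d$ copies of a normed space $E$. Summing $p$th powers over the copies gives
\begin{equation}
\label{eq:fubini}
\beta_{p,n}(\ell_p^d(E))=\beta_{p,n}(E).
\end{equation}
Any sequence of signs can be made alternating by inserting zero differences. Hence $\sup_n\beta_{p,n}<\infty$ is exactly the UMD property of a Banach space. The $L_p$ spaces and the Schatten $p$-classes have this property for $1<p<\infty$~\cite{hnvw}, and Burkholder's inequality gives $\beta_{p,n}(\RR)\le p^*-1$~\cite{burkholder}.

\subsection{Proof under Uniform Convexity}
Two lemmas supply the exchange and the schedule.

\begin{lemma}
\label{lem:exchange}
There is a fixed choice of coding coefficients such that, on every network satisfying Assumption~\ref{ass:network}, an exchange that starts at the beginning of a block finishes within $\Delta$ rounds.
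\end{lemma}
\begin{proof}
This is a version over the reals of the pipelining property of network coding~\cite{haeupler}. Appendix~\ref{app:exchange} gives a short proof.
\end{proof}

\begin{lemma}
\label{lem:schedule}
Under Assumption~\ref{ass:mirror}, for every $K$ there is a schedule whose cost satisfies, for every $p$,
\[
C\le\min\big\{3GR\,\beta_{p,2K}(X),\ 2G\Omega K^{1-1/r}\big\}.
\]
The schedule does not depend on the losses or on the network.
\end{lemma}
\begin{proof}
The schedule is built from repeated convex envelopes in Appendix~\ref{app:schedule}.
\end{proof}

\begin{theorem}[Convergence]
\label{thm:upper}
Let Assumptions~\ref{ass:mirror} and~\ref{ass:lip} hold. Run Algorithm~\ref{alg} with a schedule of cost $C$ and with $\eta=\sigma u^{r-1}/(3G)$, where $u=\Omega(KN)^{-1/r}$. Then
\[
\err(\hat w)\le\frac{3G\Omega}{(KN)^{1/r}}+\frac CK .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
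\end{proof}

The first term is the usual mirror descent bound for a single device that makes $KN$ queries to $F/m$. The second is the price of aggregating only $K$ times. Neither depends on $m$. The network enters only through the duration of an exchange, so any faster way to exchange the pairs can be substituted.

\begin{corollary}
\label{cor:rounds}
Under Assumptions~\ref{ass:mirror}--\ref{ass:lip}, after $T$ rounds all devices can output a common model $\hat w$ with
\[
\err(\hat w)\le\frac{6G\Omega}{T^{1/r}}+\min\Big\{12GR\,\beta_{p,2\lceil T/\Delta\rceil}(X)\,\frac\Delta T,\ \ 4G\Omega\Big(\frac\Delta T\Big)^{1/r}\Big\}
\]
for every $p$.
\end{corollary}
\begin{proof}
If $T<2\Delta$, output $0$, whose error is at most $G\min\{R,\Omega\}$. Otherwise take $N=\Delta$ and $K=\lfloor T/(2\Delta)\rfloor\ge T/(4\Delta)$. By Lemma~\ref{lem:exchange}, a phase takes $2\Delta$ rounds. Apply Theorem~\ref{thm:upper} and Lemma~\ref{lem:schedule}, and use $4^{1/r}\le2$.
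\end{proof}

\subsection{Matching Lower Bounds}
\begin{theorem}[Lower Bound]
\label{thm:lower}
Fix $p,m,B,T,G,R$ and a nonzero finite-dimensional normed space $E$, and let $K=\lceil T/\Delta\rceil$. There is a network satisfying Assumption~\ref{ass:network} such that the following holds for all sufficiently large $d$ and every deterministic protocol on $X=\ell_p^d(E)$.
\begin{enumerate}
\item[(a)] There are convex $G$-Lipschitz losses with $\|x^*\|\le R$, and subgradient oracles for them, on which the output has error at least
\[
\frac{GR\,\beta_{p,2K}(E)}{64K}.
\]
\item[(b)] If $E=\RR$, there is also such an instance on which the error is at least $\frac1{11}GR\min\{1,\sqrt q\,T^{-1/\max\{p,2\}}\}$.
\end{enumerate}
Both bounds hold even for the best of $T$ outputs chosen by an observer who sees the histories of all devices.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

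The last sentence of the theorem covers the best-iterate criterion of~\cite{aims}. In the next two corollaries, the \emph{optimal error} is the smallest worst-case error of a deterministic $T$-round protocol under Assumptions~\ref{ass:network} and~\ref{ass:lip}, with the supremum then taken over the dimension. Both are proved in Appendix~\ref{app:cor}.

\begin{corollary}[$\ell_p$ Geometry]
\label{cor:lp}
For $X=\ell_p^d$ and $\|x^*\|_p\le R$, the optimal error is within absolute constant factors of
\[
GR\,\min\Big\{1,\ \frac{\sqrt q}{T^{1/\max\{p,2\}}}+\frac{p^*\Delta}{T}\Big\}.
\]
\end{corollary}

\begin{corollary}[Worst-Case Geometry]
\label{cor:worst}
Fix $r\ge2$ and $\Omega$. The supremum of the optimal error over all norms and mirror functions satisfying Assumption~\ref{ass:mirror} is within absolute constant factors of $G\Omega\min\{1,\Delta/T\}^{1/r}$.
\end{corollary}

The bounds also match in every $\ell_p^d(E)$ when communication is the bottleneck. Fix $E$, $p$ and $K$, set $T=K\Delta$, and let $B\to\infty$. The norm of $\ell_p^d(E)$ is equivalent to an $\ell_p$ norm uniformly in $d$. With the mirror functions of Section~\ref{sec:power}, the first term of Corollary~\ref{cor:rounds} therefore tends to zero uniformly in $d$. By~\eqref{eq:fubini}, the optimal error lies between $1/64$ and $12+o(1)$ times $GR\beta_{p,2K}(E)/K$. Consequently, a network term $O(GR\Delta/T)$ holds in $\ell_p^d(E)$, uniformly over $d$ and over the finite-dimensional subspaces $E$ of a Banach space, if and only if that space is UMD.

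\subsection{Comparison to Previous Work}
Table~\ref{tab:compare} lists the bounds. Yang et al.\ state their rate as $O((m^{r+1}/T)^{1/r})$ for $F$, treating the mixing rate $\kappa=(1-\zeta/(4m^2))^{1/B}$ as a constant. The table restores the factor $1/(1-\kappa)=\Theta(m^2B/\zeta)$ that appears in their Theorem~1.

\begin{table}[h]
\caption{Error after $T$ rounds, with $G$ and the radius normalized. Here $\chi$ is the condition number of the gossip matrices.}
\label{tab:compare}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|l|}
\hline
Paper & Geometry & Network & Error\\
\hline
Yang et al.~\cite{aims} & any norm, degree $r$ & $B$-connected & $O((m^3B/(\zeta T))^{1/r})$\\
Duchi et al.~\cite{duchi} & any norm, $r=2$ & fixed & $\tilde O(\sqrt{\chi/T})$\\
Scaman et al.~\cite{scaman} & Euclidean & fixed & $\Theta(T^{-1/2}+\sqrt\chi/T)$\\
Kovalev et al.~\cite{kovalev} & Euclidean & time-varying & $\Theta(T^{-1/2}+\chi/T)$\\
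\hline
Corollary~\ref{cor:lp} & $\ell_p$, $p\ge2$ & $B$-connected & $\Theta(T^{-1/p}+p\,mB/T)$\\
Corollary~\ref{cor:lp} & $\ell_p$, $p\le2$ & $B$-connected & $\Theta(\sqrt{q/T}+q\,mB/T)$\\
Corollary~\ref{cor:rounds} & UMD constant $\beta$, degree $r$ & $B$-connected & $O(T^{-1/r}+\beta\,mB/T)$\\
Corollary~\ref{cor:worst} & worst norm, degree $r$ & $B$-connected & $\Theta((mB/T)^{1/r})$\\
\hline
\end{tabular}
\end{table}

\para{What is new.}
Part of the gain over~\cite{aims} comes from replacing gossip by an exact exchange, so it is fair to give the earlier methods the same exchange. One mirror step per exchange then gives $(\Delta/T)^{1/r}$. The new part of Corollary~\ref{cor:worst} is thus the lower bound. The Euclidean methods give $T^{-1/2}+\Delta/T$, so we claim no new rate for $p=2$. Applied in $\ell_p$, however, their guarantee is multiplied by $d^{|1/2-1/p|}$. The bounds of~\cite{lan,rogozin} likewise involve Euclidean norms of the multipliers and of the consensus residual. Theorem~\ref{thm:upper} needs only $O(p^*GR/\epsilon)$ exchanges in every dimension, and Theorem~\ref{thm:lower}(a) shows that the factor $p^*$ is necessary.

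\para{Ideas taken from earlier work.}
Coupling primal and dual variables in one regularizer is the idea behind Sherman's area convexity~\cite{sherman}. Kalton, Konyagin and Vesel\'y~\cite{kalton} showed that a quadratic form is a difference of continuous convex functions exactly when its operator is UMD. Lemma~\ref{lem:schedule} is a finite-horizon relative of their construction and of Burkholder's method~\cite{burkholder}. Martingale type and UMD have been used to characterize online learning rates in~\cite{srebro,foster}. Theorem~\ref{thm:lower}(a) follows~\cite{arjevani,scaman} in splitting a chain between two distant groups of devices. The new step is to build the chain from an arbitrary martingale. The exponent in Theorem~\ref{thm:lower}(b) is classical~\cite{nemirovski} and is also known for parallel queries~\cite{diakonikolas}. We include a proof to obtain the dependence on $q$ in our model.

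\subsection{Verification for Power Maps}
\label{sec:power}
Let $X=\ell_p^d$. For $p\ge2$ take $\phi=\frac1p\|x\|_p^p$, whose gradient is the coordinatewise signed power map. Integrating the inequality $(|a|^{p-2}a-|b|^{p-2}b)(a-b)\ge2^{2-p}|a-b|^p$ gives Assumption~\ref{ass:mirror} with $r=p$, $\sigma=2^{2-p}$ and $\Omega=2R$. For $p\le2$ take $\phi=\frac12\|x\|_p^2$. The inequality~\cite{bcl}
\begin{equation}
\label{eq:bcl}
\tfrac12\big(\|x+h\|_p^2+\|x-h\|_p^2\big)\ge\|x\|_p^2+(p-1)\|h\|_p^2\qquad(1<p\le2)
\end{equation}
gives Assumption~\ref{ass:mirror} with $r=2$, $\sigma=p-1$ and $\Omega=R\sqrt{q-1}$.

In both cases there is an explicit schedule. It comes from the Bellman function of Nazarov and Treil~\cite{nazarov}, in the form used in~\cite{carbonaro}, with constants adapted to our purpose. For $p\ge2$ and $a,b\in\RR$, define
\[
\psi_p(a,b)=4(p-1)\big(|a|^p+|b|^q\big)+\frac12\rho(a,b),\qquad
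\rho(a,b)=\begin{cases}a^2|b|^{2-q},&|a|^p<|b|^q,\\[2pt]
\frac2p|a|^p+\big(\frac2q-1\big)|b|^q,&|a|^p\ge|b|^q.\end{cases}
\]
For $p<2$ put $\psi_p(a,b)=\psi_q(b,a)$.

\begin{proposition}[Explicit Schedule]
\label{prop:power}
Let $X=\ell_p^d$ and $\Psi(x,y)=2GR\sum_{j=1}^d\psi_p\big(x_j/R,\ y_j/(2G)\big)$. Then $\Psi$ and $\Psi-\pi$ are convex, and $0\le\Psi\le16p^*GR$ on $Z$. Hence $\Psi,\Psi-\pi,\dots,\Psi$ is a schedule of cost at most $16p^*GR$.
\end{proposition}
\begin{proof}
By symmetry assume $p\ge2$, and write $\psi=\psi_p$. The two formulas for $\rho$ have the same value and gradient where $|a|^p=|b|^q\ne0$, and the gradient tends to zero at the origin. So $\psi$ is $C^1$.

Where $|a|^p<|b|^q$ we have $|a|<|b|^{q-1}$. Using $(p-1)(q-1)=1$, we get
\[
\psi_{aa}\ge|b|^{2-q},\qquad|\psi_{ab}|\le1,\qquad
\psi_{bb}\ge\big(4q-\tfrac12(2-q)(q-1)\big)|b|^{q-2}\ge4|b|^{q-2}.
\]
Where $|a|^p>|b|^q>0$ we have $\psi_{ab}=0$, $\psi_{aa}\ge|a|^{p-2}\ge|b|^{2-q}$ and $\psi_{bb}\ge|b|^{q-2}$. In both regions $\psi_{aa}\psi_{bb}\ge(|\psi_{ab}|+1)^2$, so $\psi$ and $\psi-ab$ have positive semidefinite Hessians. All but finitely many lines meet the complement of these regions in a finite set. The two functions are $C^1$, so they are convex along those lines, and by continuity along every line.

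Young's inequality gives $\rho\le\frac2p|a|^p+(\frac2q-1)|b|^q$ everywhere. The sum defining $\Psi$ is therefore at most $8(p-1)+\frac12\le8p$ on $Z$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
Uniform convexity controls the number of local steps in distributed mirror descent, while a martingale transform constant controls the number of aggregations. In $\ell_p$ this gives an optimal network term of order $\max\{p,q\}\,mB/T$. Under uniform convexity alone, $(mB/T)^{1/r}$ cannot be improved.

These guarantees are for a new protocol, and its steps cost more than those of AIMS. Each device stores up to $m$ packets and solves auxiliary convex programs. These programs are explicit in $\ell_p$, but we make no claim that the general schedule can be computed efficiently. The bound $\Delta$ is a worst case over $B$-connected networks, and gossip may mix faster on a particular network. Our lower bounds concern deterministic protocols in high dimension. We leave open whether the same rates can be reached with $O(d)$ memory per device.

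\section{Appendix}
We use repeatedly that a martingale $z_k=(x_k,y_k)$ in $X\times X^*$ satisfies
\begin{equation}
\label{eq:orth}
\EE\pi(z_k)-\EE\pi(z_{k-1})=\EE\ip{dy_k}{dx_k}=\EE\ip{y_k}{dx_k}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:exchange}}
\label{app:exchange}
Fix the graph sequence, and take all coefficients to be independent standard Gaussians. For a nonempty set $S$ of devices, let $H_S\subseteq\RR^m$ be the span of the headers held in $S$. We show that almost surely, after $b$ blocks,
\[
\dim H_S\ge\min\{m,|S|+b\}\qquad\text{for every }S.
\]
This is clear for $b=0$. In the inductive step, only a set with $\dim H_S=|S|+b<m$ needs attention. In some round of block $b+1$, a device $j\notin S$ sends to a device in $S$. If $H_S$ has grown before that round, we are done. Otherwise $\dim H_{S\cup\{j\}}\ge|S|+b+1$ shows that $H_{\{j\}}\not\subseteq H_S$. The header sent by $j$ then lies outside $H_S$ almost surely, so $H_S$ grows.

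Taking $|S|=1$ and $b=m-1$ shows that every device can decode after $\Delta$ rounds. There are finitely many graph sequences of length $\Delta$. So almost every table of coefficients works for all admissible sequences at once, and we fix one such table.\qed

\subsection{Proof of Lemma~\ref{lem:schedule}}
\label{app:schedule}
For a bounded lower semicontinuous function $h$ on $Z$, let
\[
(\conv h)(z)=\min\{\EE h(z'):\ z'\text{ takes finitely many values in }Z,\ \EE z'=z\}.
\]
By Carath\'eodory's theorem and compactness, the minimum is attained, and $\conv h$ is bounded, convex, lower semicontinuous and at most $h$. Define, backwards in $j$,
\[
\Psi_{2K}=0,\qquad\Psi_{j-1}=\conv\big(\Psi_j-(-1)^j\pi\big).
\]
Then~\eqref{eq:schedule} holds, and $C=-\Psi_0(z_0)$ for a minimizer $z_0$ of $\Psi_0$.

Start at $z_0$ and choose an optimal $z'$ at every step. This gives a martingale $z_j=(x_j,y_j)$ in $Z$, on a finite probability space, with $\EE\Psi_{j-1}(z_{j-1})=\EE\Psi_j(z_j)-(-1)^j\EE\pi(z_j)$. Put $c_j=\EE\ip{dy_j}{dx_j}$. Summing over $j$ and using~\eqref{eq:orth},
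\[
C=\sum_{j=1}^{2K}(-1)^j\EE\pi(z_j)=\sum_{k=1}^Kc_{2k}=\frac12\sum_{j=1}^{2K}c_j+\frac12\sum_{j=1}^{2K}(-1)^jc_j .
\]
On $Z$ we have $\|x\|\le R$ and $\|y\|_*\le2G$. Hence $\sum_jc_j=\EE\pi(z_{2K})-\pi(z_0)\le4GR$, and $\sum_j(-1)^jc_j\le2GR\beta_{p,2K}(X)$. Since $\beta_{p,2K}(X)\ge1$, the first bound follows.

For the second bound, uniform convexity and the martingale property give
\[
\frac\sigma r\sum_{j=1}^{2K}\EE\|dx_j\|^r\le\EE\phi(x_{2K})-\phi(x_0)\le\frac\sigma r\Omega^r .
\]
By~\eqref{eq:orth} and H\"older's inequality, $C\le2G\sum_{k=1}^K\EE\|dx_{2k}\|\le2GK^{1-1/r}\Omega$.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}
Let $n=KN$, and let $w_{i,t}$ and $g_{i,t}$, for $1\le t\le n$, be the queries and subgradients of device $i$. Define
\[
U_i^{k,s}=V_i^{k,s}-\sum_{t\le(k-1)N+s}\ip{g_{i,t}}{w_{i,t}}\qquad(0\le s\le N).
\]
Here $s=N$ refers to the state just before the $k$th aggregation. We also define $U_i^{K+1,0}$ by the same formula after the last aggregation; it involves only $\Psi_{2K}$ from the schedule. All minima below are over $Z$ unless stated otherwise. Put $\delta=3Gu(1-1/r)$.

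\begin{claim}[Local Step]
\label{cl:local}
For $0\le s<N$ we have $\min U_i^{k,s+1}\ge\min U_i^{k,s}-\delta$.
\end{claim}
\begin{proof}
Let $(w,v)$ be the minimizer chosen by the device, and let $g$ be the subgradient it receives. Write $U_i^{k,s}=\phi/\eta+h$, where $h$ is convex on $Z$. Optimality along the segment from $(w,v)$ to $(x,y)\in Z$ gives $h(x,y)-h(w,v)\ge-\ip{\nabla\phi(w)}{x-w}/\eta$. Therefore
\[
U_i^{k,s}(x,y)-\min U_i^{k,s}\ge\frac{D_\phi(x,w)}\eta\ge\frac{3G}{ru^{r-1}}\|x-w\|^r .
\]
Since $\Psi_{2k-1}-\Psi_{2k-2}\ge-\pi$, identity~\eqref{eq:cut} gives
\[
U_i^{k,s+1}(x,y)-U_i^{k,s}(x,y)\ge\ip{g-y}{x-w}\ge-3G\|x-w\| .
\]
Add the two inequalities. The function $a\mapsto3G(a^r/(ru^{r-1})-a)$ on $a\ge0$ has its minimum $-\delta$ at $a=u$.
\end{proof}

\begin{claim}[Aggregation]
\label{cl:agg}
For $1\le k\le K$ we have $\sum_i\min U_i^{k+1,0}\ge\sum_i\min U_i^{k,N}$.
\end{claim}
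\begin{proof}
Let $(z_i)_i\in Z^m\cap\Lambda$. The terms containing $\lambda_i$ and $\mu$ sum to zero over $i$, for both the old and the new corrections. So
\[
\sum_i\big(U_i^{k+1,0}-U_i^{k,N}\big)(z_i)=N\sum_i(\Psi_{2k}-\Psi_{2k-1})(z_i)\ge N\sum_i\pi(z_i)=0 .
\]
By the definition of the multipliers,
\[
\sum_i\min U_i^{k+1,0}=\min_{Z^m\cap\Lambda}\sum_iU_i^{k+1,0}(z_i)\ge\min_{Z^m\cap\Lambda}\sum_iU_i^{k,N}(z_i)\ge\sum_i\min U_i^{k,N}.\qedhere
\]
\end{proof}

\para{Main line of reasoning.}
Since $\phi\ge0$, we have $\min U_i^{1,0}\ge N\min\Psi_0$. The two claims then give
\begin{equation}
\label{eq:potential}
\sum_i\min U_i^{K+1,0}\ge m\big(N\min\Psi_0-n\delta\big).
\end{equation}
To bound the left side from above, let $\hat w_i=\frac1n\sum_tw_{i,t}$, so that $\hat w=\frac1m\sum_i\hat w_i$. Choose $h_i\in\partial f_i(\hat w)$ and put $y_i=h_i-\frac1m\sum_jh_j$. Then $(x^*,y_i)_i\in Z^m\cap\Lambda$, so
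\[
\sum_iU_i^{K+1,0}(x^*,y_i)\le m\Big(\frac{\phi(x^*)}\eta+N\sup\Psi_{2K}\Big)+\sum_{i,t}\ip{g_{i,t}}{x^*-w_{i,t}}+n\sum_i\ip{y_i}{\hat w_i}.
\]
Convexity of the losses gives
\begin{align*}
\sum_{i,t}\ip{g_{i,t}}{x^*-w_{i,t}}&\le n\sum_i\big(f_i(x^*)-f_i(\hat w_i)\big),\\
\sum_i\ip{y_i}{\hat w_i}=\sum_i\ip{h_i}{\hat w_i-\hat w}&\le\sum_i\big(f_i(\hat w_i)-f_i(\hat w)\big).
\end{align*}
The last two terms of the upper bound therefore sum to at most $-mn\err(\hat w)$. Comparing with~\eqref{eq:potential} and dividing by $mn$,
\[
\err(\hat w)\le\frac{\sigma\Omega^r}{r\eta n}+\delta+\frac{NC}n=\frac{3Gu}r+3Gu\Big(1-\frac1r\Big)+\frac CK=3Gu+\frac CK .
\]
This proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}
By scaling, assume $G=R=1$. We use the isometric normalization $\|u\|^p=\frac1d\sum_j\|u_j\|_E^p$ and $\ip yu=\frac1d\sum_j\ip{y_j}{u_j}$.

The first step represents random variables by vectors, one level of a filtration at a time, so that each new martingale difference annihilates all earlier queries. It uses the standard fact that a vertex of a polytope defined by few equations has few nonzero coordinates.

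\begin{claim}[Hiding a Filtration]
\label{cl:hide}
Fix an integer $Q$ and a filtration $\cF_0\subseteq\dots\subseteq\cF_L$ on a finite probability space. Suppose sets $S_0,\dots,S_L\subset X$, each of size at most $Q$, are presented one at a time, possibly adaptively. After seeing $S_k$, one can \emph{fix level $k$}: assign a vector $\tilde h$ in $X$ or $X^*$ to every $\cF_k$-measurable $h$ with values in $E$ or $E^*$, respectively. The assignment is linear, agrees with the earlier levels, and has these properties.
\begin{enumerate}
\item[(i)] $\|\tilde x\|\le\|x\|_{L_p}$ and $\|\tilde y\|_*\le\|y\|_{L_q}$.
\item[(ii)] If $k\ge1$, $y$ is $\cF_k$-measurable and $\EE[y\mid\cF_{k-1}]=0$, then $\ip{\tilde y}u=0$ for all $u\in S_k$.
\item[(iii)] $|\ip{\tilde y}{\tilde x}-\EE\ip yx|\le c_0\|x\|_{L_\infty}\|y\|_{L_\infty}/d$, where $c_0$ depends only on $Q$, $\dim E$ and the filtration.
\end{enumerate}
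\end{claim}
\begin{proof}
Discard null atoms, and let $\cF_{-1}$ be trivial. We build probability measures $\nu_1,\dots,\nu_d$ with average $\PP$, extending them from $\cF_{k-1}$ to $\cF_k$ at level $k$. We set $\tilde h_j=\int h\,d\nu_j$.

For each atom $A$ of $\cF_{k-1}$, consider unknowns $\nu_j(A')\ge0$. Here $A'\subseteq A$ ranges over the atoms of $\cF_k$, and $j$ over the indices with $\nu_j(A)>0$. Impose the equations
\begin{align}
\sum_{A'}\nu_j(A')&=\nu_j(A)&&\text{for each }j,\label{eq:extend}\\
\sum_j\big(\nu_j(A')-\PP(A'\mid A)\nu_j(A)\big)\,(1,u_j)&=0\ \text{ in }\RR\times E&&\text{for each }A'\text{ and }u\in S_k\cup\{0\}.\label{eq:balance}
\end{align}
They define a bounded polytope that contains $\nu_j(A')=\PP(A'\mid A)\nu_j(A)$. Choose a vertex. Its number of nonzero entries is at most the number of scalar equations. Each $j$ accounts for one equation~\eqref{eq:extend} and has at least one nonzero entry. So the number of $j$ with two or more nonzero entries is at most the number of scalar equations in~\eqref{eq:balance}, which is bounded independently of $d$. Summing over atoms and levels, all but at most $c_0/2$ of the final measures $\nu_j$ are concentrated on one atom, with $c_0$ as stated.

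The first coordinate of~\eqref{eq:balance} preserves $\frac1d\sum_j\nu_j=\PP$, so (i) follows from Jensen's inequality. The second coordinate gives
\[
d\,\ip{\tilde y}u=\sum_A\Big\langle\sum_{A'\subseteq A}\PP(A'\mid A)\,y(A'),\ \sum_j\nu_j(A)u_j\Big\rangle,
\]
which proves (ii). Finally, $\EE\ip yx=\frac1d\sum_j\int\ip yx\,d\nu_j$. The $j$th integral equals $\ip{\tilde y_j}{\tilde x_j}$ whenever $\nu_j$ is concentrated on one atom, which proves (iii).
\end{proof}

We apply the claim with $Q=(m+1)T$, which bounds the total number of queries and outputs. Each loss below is a maximum of an ordered list of affine pieces. Its oracle returns the value and the gradient of the first maximal piece.

\begin{proof}[Proof of part (a)]
\emph{Step 1: a martingale with equal increments.}
Let $n=2K$ and $L=2K+1$. Choose a martingale $(x'_l,y'_l)_{l=0}^n$ in $E\times E^*$ as in Definition~\ref{def:beta}, with
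\[
b:=\sum_{l=1}^n(-1)^l\EE\ip{dy'_l}{dx'_l}\ge\tfrac12\beta_{p,n}(E).
\]
Extend it and its filtration to all integers $l$, keeping them constant for $l\le0$ and for $l\ge n$. Let $J$ be independent of it and uniform on the $4K$ integers $1-n,\dots,L-1$. Put
\[
x_k=x'_{k-J},\qquad y_k=(-1)^Jy'_{k-J}\qquad(0\le k\le L).
\]
This is a martingale for the filtration that at time $k$ reveals $J$ and the original filtration up to time $k-J$. It satisfies $\|x_k\|_{L_p}\le1$ and $\|y_k\|_{L_q}\le1$. For $1\le k\le L$, the index $k-J$ takes each value $1,\dots,n$ with probability $1/(4K)$. By~\eqref{eq:orth}, the numbers $\tau_k=\EE\ip{y_k}{x_k}$ satisfy
\begin{equation}
\label{eq:tau}
\tau_k-\tau_{k-1}=(-1)^k\gamma,\qquad\gamma=\frac b{4K}.
\end{equation}
In particular, $\tau_{k+2}=\tau_k$.

\emph{Step 2: the network and the losses.}
Arrange the devices on a path whose edges are present only in rounds divisible by $B$. Let $m'=\lceil m/4\rceil$. With the vectors $\tilde y_k$ to be fixed in Step~3, define
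\[
a_k(u)=(-1)^k\big(\tau_k-\ip{\tilde y_k}u\big)-\gamma/4,
\]
\[
f^{\rm even}=\max\{0,a_0,a_2,\dots,a_{L-1}\},\qquad f^{\rm odd}=\max\{0,a_1,a_3,\dots,a_L\}.
\]
The first $m'$ devices hold $f^{\rm even}$, the last $m'$ hold $f^{\rm odd}$, and the others hold $0$. By (i), these losses are $1$-Lipschitz and $x^*:=\tilde x_L$ has norm at most $1$. Since $\EE\ip{y_k}{x_L}=\tau_k$, property (iii) gives $a_k(x^*)\le0$ for all $k$ once $d$ is large. The required $d$ does not depend on the protocol. Thus $F(x^*)=0=\min F$.

The two groups are at distance $m-2m'+1\ge(m-1)/2$. Divide time into epochs of $(m-2m'+1)B\ge\Delta/2$ rounds, so that $2K$ epochs cover all $T$ rounds. Within a round, queries precede messages. Hence the queries of one group during an epoch do not depend on the answers given to the other group during that epoch.

\emph{Step 3: answering the queries.}
Fix level $0$ at the start. For $k=1,\dots,2K$, treat epoch $k$ as follows.
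\begin{enumerate}
\item Simulate, through the whole epoch, the group whose loss contains $a_{k-1}$.
\item Fix level $k$, taking $S_k$ to be all queries of the two groups simulated so far.
\item Simulate the other group, whose loss contains $a_k$, through the epoch.
\end{enumerate}
We check that every query can be answered when it is simulated. Let $j$ be the last level fixed at that moment, and let $u$ be the query. By construction, the loss of the querying group contains $a_j$, and $u\in S_k$ for all $k>j$. By (ii), $\ip{\tilde y_k}u=\ip{\tilde y_j}u$ for all $k\ge j$. Together with~\eqref{eq:tau}, this gives $a_j(u)=a_{j+2}(u)=\cdots$. So the value and the first maximal piece at $u$ are determined by levels already fixed, and the answer agrees with the oracle of the final loss.

\emph{Step 4: the output.}
After epoch $2K$, all histories, and hence all outputs, are determined. Fix level $L$, with $S_L$ containing all queries and all outputs. Every output $u$ satisfies $\ip{\tilde y_L}u=\ip{\tilde y_{L-1}}u$. By~\eqref{eq:tau},
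\[
f^{\rm even}(u)+f^{\rm odd}(u)\ge a_{L-1}(u)+a_L(u)=\gamma/2 .
\]
Therefore $\err(u)\ge\frac{m'}m\cdot\frac\gamma2\ge\frac\gamma8\ge\beta_{p,2K}(E)/(64K)$.
\end{proof}

\begin{proof}[Proof of part (b)]
Let $n=T+1$, and let $\varepsilon_1,\dots,\varepsilon_n$ be independent uniform signs, with $\varepsilon_k$ revealed at time $k$. We choose martingale differences $\xi_k$ and a random variable $x$ with $\|\xi_k\|_{L_q}\le1$, $\|x\|_{L_p}\le1$ and $\EE\xi_kx=\gamma$ for all $k$.

If $p\ge2$, let $J$ be an independent uniform index in $\{1,\dots,n\}$, revealed at time $0$. Take $\xi_k=n^{1/q}\mathbf 1_{\{J=k\}}\varepsilon_k$ and $x=\varepsilon_J$. Then $\gamma=n^{-1/p}$.

If $p<2$, let $\alpha=\min\{1,\sqrt{(q-1)/n}\}$. Take $\xi_k=\varepsilon_k$ and $x=e^{-1}\prod_k(1+\alpha\varepsilon_k)$, so that $\gamma=\alpha/e$. For $t\ge-1$ we have $(1+t)^p\le(1+t)(1+(p-1)t)$. Hence $\EE(1+\alpha\varepsilon_k)^p\le1+(p-1)\alpha^2\le1+1/n$, and so $\|x\|_{L_p}\le1$.

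Give every device the loss
\[
f(u)=\max\big\{0,\ \gamma/2-\ip{\tilde\xi_1}u,\ \dots,\ \gamma/2-\ip{\tilde\xi_n}u\big\}.
\]
By (i) and (iii), $f$ is $1$-Lipschitz, $\|\tilde x\|\le1$, and $f(\tilde x)=0$ for large $d$. Fix level $t$ once the queries of round $t$ are known, with $S_t$ the set of all queries so far. At these queries, all pieces of index at least $t$ equal $\gamma/2$, so the answers depend only on levels up to $t$. Fix level $n$ with $S_n$ containing all queries and outputs. Every output then has error at least $\gamma/2$. In both cases $\gamma/2\ge\frac1{11}\min\{1,\sqrt q\,T^{-1/\max\{p,2\}}\}$.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:lp} and~\ref{cor:worst}}
\label{app:cor}
We first bound the scalar constant from below, using the classical double-or-nothing martingale.

\begin{claim}
\label{cl:scalar}
$\beta_{p,n}(\RR)\ge\frac18\min\{n,p^*\}$.
\end{claim}
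\begin{proof}
For $X=\RR$, Definition~\ref{def:beta} is symmetric in $p$ and $q$, so assume $p\le2$. Let $l=\min\{n,\lfloor q\rfloor\}$ and $A_k=\{\varepsilon_1=\dots=\varepsilon_k=1\}$, where $A_0$ is the whole space. For $k\le l$ put
\[
x_k=2^k\mathbf 1_{A_k},\qquad y_0=0,\qquad dy_k=(-1)^k\mathbf 1_{A_{k-1}}\varepsilon_k .
\]
Then $dx_k=2^{k-1}\mathbf 1_{A_{k-1}}\varepsilon_k$, so $\EE\,dy_k\,dx_k=(-1)^k$. Also $\|x_l\|_{L_p}=2^{l/q}\le2$. The nonzero increments of $y$ alternate in sign, except possibly the last, so $|y_l|\le2$. Hence $\beta_{p,n}(\RR)\ge l/4\ge\frac18\min\{n,q\}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lp}]
The output $0$ has error at most $GR$, which suffices if $T<2\Delta$. Otherwise choose $N$ and $K$ as in Corollary~\ref{cor:rounds}, and use the mirror function and schedule of Section~\ref{sec:power}. Since $\Omega\le2R\sqrt q$, Theorem~\ref{thm:upper} bounds the error by
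\[
12GR\sqrt q\,T^{-1/\max\{p,2\}}+64GR\,p^*\Delta/T .
\]
Using whichever of the two protocols has the smaller guarantee proves the upper bound.

For the lower bound, let $K=\lceil T/\Delta\rceil\le\max\{1,2T/\Delta\}$. Theorem~\ref{thm:lower}(a) and Claim~\ref{cl:scalar} give error at least
\[
GR\,\frac{\min\{2K,p^*\}}{512K}\ge\frac{GR}{1024}\min\Big\{1,\frac{p^*\Delta}T\Big\}.
\]
Combine this with Theorem~\ref{thm:lower}(b), using $\min\{1,a+b\}\le\min\{1,a\}+\min\{1,b\}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:worst}]
The upper bound follows from Corollary~\ref{cor:rounds} and from $\err(0)\le G\Omega$.

For the lower bound, let $K=\lceil T/\Delta\rceil$, $q=2K$ and $X=\ell_p^d$, so that $p\le2$. Theorem~\ref{thm:lower}(a) and Claim~\ref{cl:scalar} give error at least $GR/256$. It remains to supply a mirror function. We claim that
\[
\tfrac12\big(\|x+h\|^r+\|x-h\|^r\big)\ge\|x\|^r+(p-1)3^{-r}\|h\|^r .
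\]
If $\|h\|\le3\|x\|$, then by~\eqref{eq:bcl} and convexity the left side is at least
\[
\big(\|x\|^2+(p-1)\|h\|^2\big)^{r/2}\ge\|x\|^r+(p-1)\|x\|^{r-2}\|h\|^2,
\]
which is enough. If $\|h\|>3\|x\|$, the left side is at least $(2/3)^r\|h\|^r\ge\|x\|^r+3^{-r}\|h\|^r$.

For $\phi=\frac1r\|\cdot\|^r$, convexity and this inequality give
\[
D_\phi(x,w)\ge\phi(x)+\phi(w)-2\phi\Big(\frac{x+w}2\Big)\ge\frac{2(p-1)6^{-r}}r\|x-w\|^r .
\]
Since $2(p-1)=2/(2K-1)\ge1/K$, Assumption~\ref{ass:mirror} holds with $\sigma=6^{-r}/K$ and $R=\Omega K^{-1/r}/6$. The error is therefore at least $G\Omega K^{-1/r}/1536$. Finally, $K\le2\max\{1,T/\Delta\}$.
\end{proof}

\end{document}
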